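# Enumerative histograms at high accuracy: exact limit, collapse threshold and sharp rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Enum criterion selects an irregular histogram on a grid of $E$ bins of width $\epsilon$. Zelaya Mendizábal, Boullé and Rossi showed that its optimal value equals, up to a bounded term, a multiple of $\log(1/\epsilon)$ that depends on the unknown optimal histogram. They deduced that distinct observations end up in a single interval as $\epsilon\to0$. We determine the limit for every data set, with arbitrary ties, and give the optimal value with an $O(\epsilon)$ error. This holds beyond an explicit threshold whose logarithm is asymptotically optimal in the worst case. For each set of distinct observations, we locate the collapse to one interval up to a logarithmic error on $\log E$. For samples from a smooth positive density, we obtain the code length, the number of intervals and the Hellinger loss with exact constants in the whole range $n^{2/3}\le E\le e^{o(n)}$. The same quantities are determined for the fully automated G-Enum criterion.

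## 1. Introduction

An irregular histogram summarises a sample by a few intervals whose widths follow the data. The minimum description length (MDL) principle chooses these intervals without a tuned penalty. MDL criteria, however, encode the observations on a grid, and therefore depend on its step $\epsilon$, or equivalently on its number of bins $E$.

Zelaya Mendizábal, Boullé and Rossi (2023), hereafter ZBR, studied this dependence for their Enum criterion. Their Theorem 1 states that, for a data set $D$ of size $n$ and all small enough $\epsilon$, an optimal histogram $\mathcal M^\star$ satisfies

$$
\Big|c_{\rm Enum}(\mathcal M^\star|D)-(K-1+n-S)\log\frac1\epsilon\Big|\le C(D). \tag{1}
$$

Here $K$ is its number of intervals and $S$ is the number of observations in its singular intervals, defined below. Their corollary is that $K=1$ for small $\epsilon$ when the observations are distinct.

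Three questions remain. With ties, (1) identifies neither the optimal histogram nor the coefficient of $\log(1/\epsilon)$. Without ties, it does not say where the collapse occurs. Finally, $C(D)$ grows with $n$, so (1) does not describe the estimator before the collapse.

We answer these questions. Theorem 1 gives the limit for every data set and replaces $C(D)$ by an explicit constant and a vanishing error. Theorem 2 locates the collapse. Theorem 3 gives a counterpart of (1) in which $n$ and $E$ grow together, and Theorem 4 extends it to G-Enum.

Section 2 reviews earlier work and Section 3 recalls the criteria. Section 4 states and illustrates the results, and Section 5 concludes. All proofs are in the appendices.

## 2. Related work

MDL histograms on a grid of accuracy $\epsilon$ were developed by Kontkanen and Myllymäki (2007), and ZBR introduced the enumerative criteria. Boullé (2023, 2024) extended G-Enum to outliers, heavy tails and floating-point data. Knuth (2019) discussed the effect of rounded data on a Bayesian criterion for regular histograms. We know of no published refinement of (1).

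For regular histograms, Hall and Hannan (1988) and Yu and Speed (1992) obtained precise asymptotics of code length criteria. That setting has only one partition of each size. For irregular histograms, the usual results are upper bounds on the risk (Barron and Cover, 1991; Rozenholc et al., 2010), as they are for jump-penalised regression (Boysen et al., 2009).

The closest statistical result is due to Simensen et al. (2025). For a related Bayesian histogram on $O(n)$ grid points, they bound the squared Hellinger risk by $O((\log n/n)^{2\alpha/(2\alpha+1)})$ for positive $\alpha$-Hölder densities. Our results require a $C^1$ density and hold in probability. In return they are asymptotic equivalents, they include the number of intervals, and they allow grids of any subexponential size.

Two of our tools have classical origins. Lemma 2 is a Kullback–Leibler version of the calculation of optimal variable cells (Kogure, 1987; Kanazawa, 1992). Lemma 1(c) draws on the multiscale calibration of Dümbgen and Spokoiny (2001) and on the averaged likelihood ratios of Chan and Walther (2013).

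## 3. Enumerative criteria on a fixed grid

### 3.1 Grid and histograms

Let $D=(x_i)_{1\le i\le n}$ take the values $v_1<\dots<v_r$, where $r\ge2$, with multiplicities $m_1,\dots,m_r$. Put

$$
L=v_r-v_1,\qquad \delta=\min_j\,(v_{j+1}-v_j)/L .
$$

For an integer $E\ge2$, let $\epsilon=L/(E-1)$ and divide $]x_{\min}-\epsilon/2,\,x_{\max}+\epsilon/2]$ into $E$ bins of width $\epsilon$.

A histogram $\mathcal M$ groups these bins into $K$ intervals, whose inner endpoints are called *cuts*. The $k$-th interval has $E_k\ge1$ bins and $h_k$ observations, and the density $f_{\mathcal M}$ equals $h_k/(n\epsilon E_k)$ on it. ZBR also allow $E_k=0$, but show that this is never optimal. An interval is *singular* if it is a single bin that contains exactly one of the values $v_j$.

### 3.2 The Enum and G-Enum criteria

Logarithms are natural. The Enum criterion is

$$
c_{\rm Enum}(\mathcal M|D)=\log^*K+\log\binom{E+K-1}{K-1}+\log\binom{n+K-1}{K-1}+\log\frac{n!}{h_1!\cdots h_K!}+\sum_{k=1}^Kh_k\log E_k . \tag{2}
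$$

About Rissanen's code length $\log^*$ we use only that it is nondecreasing, has increments at most $2$, and is $O(1+\log K)$.

For a divisor $G$ of $E$, called the *granularity*, G-Enum divides the same domain into $G$ equal bins and restricts the cuts to this coarser grid. Its criterion $c_{\rm G\text{-}Enum}$ is (2) with the second term replaced by $\log^*G+\log\binom{G+K-1}{K-1}$. Enum is the case $G=E$, up to the constant $\log^*E$. Throughout, *optimal* refers to an exact minimiser.

## 4. Theoretical properties

### 4.1 Structure of optimal histograms

Part (i) of the following proposition is essentially due to ZBR. Both parts are proved in Appendix A.

**Proposition 1.** *Consider a histogram that is optimal at a fixed granularity, with bins taken at that granularity.*

*(i) No two adjacent intervals are empty, and every cut is an endpoint of an occupied bin. In particular $K<2n$.*

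*(ii) If no bin contains two observations and $(K-1)(K-2)\le n$, no interval consists of a single occupied bin.*

### 4.2 The limit for an arbitrary data set

Placing $v_j$ in a singular interval requires $b_j$ cuts, where $b_1=b_r=1$ and $b_j=2$ otherwise.

**Definition 1.** A set $A\subset\{1,\dots,r\}$ is *admissible* if

$$
\{j:m_j>b_j\}\subset A\subset\{j:m_j\ge b_j\}.
$$

The histogram $\mathcal M_A$ isolates the bins of the values $v_j$, $j\in A$, and has no other cut. Thus $\mathcal M_\emptyset$ has a single interval.

Put $K_A=1+\sum_{j\in A}b_j$ and $W=\sum_j(m_j-b_j)_+$. Define

$$
\Phi(A)=\log^*K_A+\log\frac{(n+K_A-1)!}{((K_A-1)!)^2}-\sum_{j\in A}\log m_j!+\sum_Q\log\frac{(|Q|/L)^{h_Q}}{h_Q!}.
$$

Here $Q$ ranges over the connected components of $[v_1,v_r]\setminus\{v_j:j\in A\}$, and $h_Q$ is the number of observations in $Q$. None of these quantities depends on $\epsilon$. The following theorem is proved in Appendix B.

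**Theorem 1.** *Let $D$ be any data set, and suppose that*

$$
\log E\ \ge\ T(n,\delta):=n\log\Big(1+\frac2{n\delta}\Big)+5\log n+15 .
$$

*(i) Every optimal Enum histogram is $\mathcal M_A$ for an admissible $A$.*

*(ii) For every admissible $A$,*

$$
\big|c_{\rm Enum}(\mathcal M_A|D)-(n-W)\log E-\Phi(A)\big|\le\frac{8n}{\delta E}.
$$

*(iii) If the observations are distinct, $\mathcal M_\emptyset$ is the only optimal histogram.*

The optimal value is therefore

$$
(n-W)\log E+\min_{A\text{ admissible}}\Phi(A)+O(\epsilon),
$$

and for large $E$ every selected set minimises $\Phi$. Every admissible histogram has $K-1+n-S=n-W$, so (1) follows.

In the limit, an interior value is isolated if it occurs at least three times, and is not isolated if it occurs once. An extreme value is isolated if it occurs at least twice. The remaining cases are decided by $\Phi$.

### 4.3 Location of the collapse

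Let $D$ consist of $n\ge3$ distinct values. For $1\le K\le n-1$, set

$$
\Gamma_K(D)=\max_{1=i_0<\dots<i_K=n}\ \sum_{k=1}^K(i_k-i_{k-1})\log\frac{(i_k-i_{k-1})/(n-1)}{(v_{i_k}-v_{i_{k-1}})/L}. \tag{3}
$$

Define

$$
V_D(y)=\max_{K\ge1}\{\Gamma_K(D)-(K-1)y\},\qquad \Lambda(D)=\max_{K\ge2}\frac{\Gamma_K(D)}{K-1},\qquad \rho=\log\frac2\delta .
$$

Let $E^*(D)$ be the largest $E$ at which some optimal histogram has more than one interval, with $E^*(D)=1$ if there is none. The results of this section are proved in Appendix C.

**Theorem 2.** *There is an absolute constant $C$ such that, for every such $D$ and all $E$ with $\log E\ge C\rho$,*

$$
V_D(\log E+C\rho)\le c_{\rm Enum}(\mathcal M_\emptyset|D)-\min_{\mathcal M}c_{\rm Enum}(\mathcal M|D)\le V_D(\log E-C\rho).
$$

*Moreover, $|\log E^*(D)-\Lambda(D)|\le C\rho$.*

In particular, $\mathcal M_\emptyset$ is never optimal when $C\rho\le\log E<\Lambda(D)-C\rho$. It also follows that the threshold of Theorem 1 cannot be improved to first order.

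**Corollary 1.** *For $D=(0,\delta,2\delta,\dots,(n-2)\delta,1)$, we have $\log E^*(D)\sim T(n,\delta)$ as $n\to\infty$ and $n\delta\to0$.*

For a continuous distribution $P$ on $[0,1]$, let $\Gamma_K(P)$ be the supremum of $\sum_kP(I_k)\log(P(I_k)/|I_k|)$ over partitions into $K$ intervals.

**Corollary 2.** *Let $D_n$ be an i.i.d. sample from $P$, whose distribution function is Hölder continuous and strictly increasing on $[0,1]$. Almost surely,*

$$
\frac{\log E^*(D_n)}n\longrightarrow\Lambda(P):=\sup_{K\ge2}\frac{\Gamma_K(P)}{K-1}.
$$

*If $(\log E)/n\to y\in\,]0,\infty[$, then almost surely*

$$
\min_{\mathcal M}c_{\rm Enum}(\mathcal M|D_n)=n\log E-n\sup_{K\ge1}\{\Gamma_K(P)-(K-1)y\}+o(n).
$$

The constant $\Lambda(P)$ is positive unless $P$ is uniform. For a non-uniform $P$, the collapse therefore requires an exponentially small $\epsilon$.

### 4.4 Behaviour before the collapse

Let the observations be i.i.d. with a density $f$ that is positive, non-constant and $C^1$ on $[0,1]$. Put

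$$
J=\int_0^1\big(f'^2/f\big)^{1/3},\qquad \kappa=12^{-1/3}J,\qquad c_0=n\log\frac1\epsilon-\sum_{i=1}^n\log f(x_i).
$$

As in ZBR, $H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. The next results are proved in Appendix D.

**Theorem 3.** *Let $E=E_n$ satisfy $E\ge n^{2/3}$ and $\log E=o(n)$, and put $\lambda=\log E$. In probability, any optimal Enum histogram $\mathcal M^\star$ satisfies*

$$
c(\mathcal M^\star|D)-c_0\sim\frac{3\kappa}2\,n^{1/3}\lambda^{2/3},\qquad K\sim\kappa\Big(\frac n\lambda\Big)^{1/3},\qquad H^2(f,f_{\mathcal M^\star})\sim\frac\kappa8\Big(\frac\lambda n\Big)^{2/3}, \tag{4}
$$

*where $c=c_{\rm Enum}$. The same holds for G-Enum at a fixed granularity, with $\lambda=\log G$, uniformly over the divisors $G\ge n^{1/3}$ of $E$.*

For comparison with (1), the first two equivalents give

$$
c_{\rm Enum}(\mathcal M^\star|D)=\Big\{n+\big(\tfrac32+o_P(1)\big)K\Big\}\log\frac1\epsilon-\sum_i\log f(x_i).
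$$

The upper limit on $E$ is necessary.

**Corollary 3.** *For such an $f$ and $E\ge n^{2/3}$, the Enum histogram is consistent in Hellinger distance if and only if $\log E=o(n)$.*

### 4.5 Two illustrations

A single duplicate can prevent the collapse. Suppose that the only tie is one interior value $v$ that occurs twice. Let $u=(v-v_1)/L$, and let $h$ observations lie below $v$. For the set $A$ that isolates $v$ alone,

$$
\Phi(A)-\Phi(\emptyset)=\log^*3-\log^*1+\log\frac{(n-1)n(n+1)(n+2)}8+\log\Big[\binom{n-2}hu^h(1-u)^{n-2-h}\Big].
$$

This is negative when the binomial probability is below a small constant times $n^{-4}$. In that case $\mathcal M_\emptyset$ is suboptimal for all large $E$.

Next take $P=\theta\,\mathcal U[0,\alpha]+(1-\theta)\,\mathcal U[\alpha,1]$ with $0<\theta,\alpha<1$. For this mixture, ZBR compared one interval with one particular two-interval histogram. Corollary 2 accounts for all competitors and gives the exponent $\Lambda(P)=D_{KL}(\theta\|\alpha)$. For $\theta=1/2$ and $\alpha=1/10$, this is $0.511$. The logarithm of the transition value tabulated by ZBR grows by $0.500$ per observation between $n=40$ and $n=50$.

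### 4.6 Consequences for the G-Enum criterion

ZBR take $E$ to be a power of two and minimise over all its divisors $G$.

**Theorem 4.** *Under the assumptions of Theorem 3, let $E$ be a power of two. In probability, any joint minimiser $(G,\mathcal M^\star)$ of the G-Enum criterion satisfies $G=n^{1/3+o(1)}$, and (4) holds with $c=c_{\rm G\text{-}Enum}$ and $\lambda=\frac13\log n$.*

Optimising the granularity thus divides the squared Hellinger loss of Enum by $(3\log E/\log n)^{2/3}$, to first order. The loss still exceeds the order $n^{-2/3}$, attained by well-tuned regular histograms, by a factor of order $(\log n)^{2/3}$. This happens at every density considered.

## 5. Conclusion

The accuracy acts on Enum in three regimes. For $n^{2/3}\le E\le e^{o(n)}$, it sets a price of $\log E$ per interval, which determines the size and the loss of the histogram. When $\log E$ is proportional to $n$, the optimum is described by a variational problem and collapses at $\log E\sim n\Lambda(P)$. Beyond $T(n,\delta)$, only the isolated values of Theorem 1 remain.

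Theorems 3 and 4 do not cover densities that vanish or have unbounded support. We also do not analyse the greedy search used in practice.

## Appendix A. Merging intervals

### A.1 Basic identities

Write (2) as $q(K)+\sum_k\log(E_k^{h_k}/h_k!)$. Then

$$
q(K+1)-q(K)=\log^*(K+1)-\log^*K+\log\frac{(E+K)(n+K)}{K^2}>0. \tag{5}
$$

For $K\le2n$, this gives

$$
\log E-\log(2n)\le q(K+1)-q(K)\le\log E+\log n+3 . \tag{6}
$$

Let $\operatorname{Mult}(\mathbf h;\mathbf p)=\frac{(\sum_k h_k)!}{\prod_k h_k!}\prod_k p_k^{h_k}$. Suppose that we merge $t+1$ consecutive intervals, with $h$ observations and $z$ bins in total. The sum $\sum_k\log(E_k^{h_k}/h_k!)$ then increases by

$$
\mathcal L=-\log\operatorname{Mult}\big((h_k);(E_k/z)\big).
$$

The usual bound from the method of types reads

$$
0\le\mathcal L-\sum_kh_k\log\frac{h_kz}{hE_k}\le t\log(n+1). \tag{7}
$$

Indeed, the middle expression is $-\log\operatorname{Mult}((h_k);(h_k/h))$, and $(h_k)$ is a mode of this distribution, which has at most $(h+1)^t$ atoms.

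### A.2 Proof of Proposition 1

At a fixed granularity, G-Enum differs by a constant from (2) computed on the $G$ bins. We may therefore use the notation of Enum.

(i) Merging two empty intervals has $\mathcal L=0$ and lowers $q$. Now suppose that both bins next to a cut are empty. Let the adjacent intervals have counts $h,h'$ and sizes $z,z'$, with $h+h'>0$. The function $y\mapsto h\log(z+y)+h'\log(z'-y)$, with zero-count terms omitted, is finite and strictly concave on $[-1,1]$. Moving the cut by one bin in a suitable direction therefore lowers the criterion. If this creates an interval of length zero, deleting it lowers the criterion further.

(ii) Merge a single occupied bin with a neighbouring interval of count $h$ and size $z\ge h$. Then

$$
\mathcal L=\log\frac{z+1}{h+1}+h\log\Big(1+\frac1z\Big)\le\log(z+1)\le\log E,
$$

because $(1+1/h)^h\le h+1$ for $h\ge1$. Since $n+K-1\ge(K-1)^2$, (5) gives $q(K)-q(K-1)>\log E$. The merge lowers the criterion. ∎

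### A.3 Fine grids

Assume that $\delta E\ge6n$, and put $g=\delta E-2$. The bin indices of two values $v<v'$ differ by $(E-1)(v'-v)/L$, up to an error less than $1$. In particular, they differ by at least $g$.

Call a histogram *reduced* if every cut is an endpoint of an occupied bin. Each endpoint of each interval is then attached to a unique value. An interval is singular exactly when its two endpoints are attached to the same value. If they are attached to $v<v'$, then

$$
\big|E_k-E(v'-v)/L\big|\le3. \tag{8}
$$

A non-singular interval that contains $r_k\ge1$ distinct values satisfies

$$
E_k\ge g\max(r_k-1,1). \tag{9}
$$

For $r_k=1$, this holds because the interval extends up to a neighbouring occupied bin.

## Appendix B. Proof of Theorem 1

Put $\Psi=n\log(1+2/(n\delta))$. The function $h\mapsto h\log(1+a/h)$ is increasing for $a>0$. Hence $\Psi\ge3\log(1/\delta)-2$ for $n\ge3$. This also holds for $n=2$, where $\delta=1$. Therefore

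$$
\log E\ge3\log(1/\delta)+5\log n+13, \tag{10}
$$

and Section A.3 applies. Let $\mathcal M$ be optimal. It is reduced by Proposition 1.

**Values with $m_j>b_j$ are isolated.** Otherwise such a value lies in an interval with $h$ observations and $z\ge g\ge\delta E/2$ bins. Isolating its bin adds at most $b_j$ cuts. The multinomial probability of this split is at most $\binom h{m_j}z^{-m_j}\le(n/z)^{m_j}$. Since $m_j\ge\frac32b_j$, optimality and (6) give

$$
\tfrac32\log\frac{\delta E}{2n}\le\log E+\log n+3 .
$$

This implies $\log E<3\log(1/\delta)+5\log n+9$, which contradicts (10).

**There are no other cuts.** Let $A$ be the set of $j$ such that $m_j\ge b_j$ and $v_j$ is isolated in $\mathcal M$. Then $A$ is admissible and $\mathcal M$ refines $\mathcal M_A$.

Suppose that an interval of $\mathcal M_A$, with $h$ observations and $z$ bins, has $t\ge1$ cuts of $\mathcal M$ in its interior. All its values have multiplicity at most $2$. Let $s$ of its $t+1$ pieces be singular. Each singular piece holds an interior value of multiplicity one and uses two of the $t$ cuts. No cut is shared by two singular pieces, so $s\le t/2$.

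We bound the sum in (7) for the merge of these pieces. A singular piece contributes at most $\log E$. By (9) and $h_k\le2r_k$, any other occupied piece contributes at most

$$
h_k\log\frac{2E}{hg}+2r_k\log\frac{r_k}{\max(r_k-1,1)}\le h_k\log\Big(1+\frac{2E}{hg}\Big)+4\log2 .
$$

Moreover,

$$
h\log\Big(1+\frac{2E}{hg}\Big)\le n\log\Big(1+\frac{2E}{ng}\Big)\le\Psi+n\log\frac{\delta E}g\le\Psi+1.
$$

As $4(t+1)\log2\le6t$, optimality, (6) and (7) give

$$
t\big(\log E-\log(2n)\big)\le\mathcal L\le s\log E+\Psi+1+t\big(\log(n+1)+6\big).
$$

We have $t-s\ge\max(1,t/2)$ and $2n(n+1)\le3n^2$. Hence

$$
\log E\le\Psi+4\log n+13+2\log3<T(n,\delta),
$$

a contradiction. This proves (i).

**Value of the criterion.** For admissible $A$ and $K=K_A$, we have $K-1\le n$ and $K\le2r-1\le3/\delta$. Thus

$$
0\le\log\binom{E+K-1}{K-1}-(K-1)\log E+\log(K-1)!\le\frac{K(K-1)}{2E}\le\frac{2n}{\delta E}.
$$

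By (8), the logarithm of the number of bins corresponding to a component $Q$ is within $6/(\delta E)$ of $\log(E|Q|/L)$. Substitute both estimates in (2). The coefficient of $\log E$ is $K-1+n-\sum_{j\in A}m_j=n-W$, the constant term is $\Phi(A)$, and the error is at most $8n/(\delta E)$. This proves (ii).

For distinct observations, admissibility means $A\subset\{1,r\}$, so $K\le3$. Proposition 1(ii) then forces $A=\emptyset$, which proves (iii). ∎

## Appendix C. The collapse threshold

### C.1 Proof of Theorem 2

All constants in this proof are absolute. Since $n\le2/\delta$, we have $\log n\le\rho$. Assume $\log E\ge4\rho$, which implies $\delta E\ge6n$.

Let $\mathcal M$ be reduced, with $S$ singular intervals, and put $K_0=K-S$. Its endpoints are attached to values with indices $1=i_0<\dots<i_{K_0}=n$, and $K\le2K_0+1$. Let $\gamma$ be the corresponding sum in (3).

Consider the non-singular interval between $v_{i_{k-1}}$ and $v_{i_k}$, with count $h$ and size $z$. Put $d=i_k-i_{k-1}$ and $u=(v_{i_k}-v_{i_{k-1}})/L\in[\delta,1]$. Then $|h-d|\le1$ and $|z-Eu|\le3$, so

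$$
h\log\frac{hE}{nz}=d\log\frac d{(n-1)u}+O(\rho).
$$

For a singular interval, the left side equals $\log E-\log n$. Merging all intervals and using (6) and (7), we obtain, for $K_0\ge2$,

$$
c_{\rm Enum}(\mathcal M_\emptyset|D)-c_{\rm Enum}(\mathcal M|D)=\gamma-(K_0-1)\big(\log E+O(\rho)\big). \tag{11}
$$

An optimal histogram is reduced. If it has $K_0=1$, it is $\mathcal M_\emptyset$ by Proposition 1(ii). Conversely, every index sequence in (3) comes from a reduced histogram: cut to the right of the bin of each inner value $v_{i_k}$. The two bounds involving $V_D$ follow.

By (11), an optimal histogram other than $\mathcal M_\emptyset$ forces $\log E\le\Lambda(D)+C\rho$. On the other hand, $\mathcal M_\emptyset$ is not optimal when $4\rho\le\log E<\Lambda(D)-C\rho$. If this range contains an integer $E$, the largest one gives $\log E^*\ge\Lambda(D)-C\rho-\log2$. Otherwise $\Lambda(D)=O(\rho)$, and $\log E^*\ge0$ suffices. Enlarging $C$ completes the proof. ∎

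### C.2 Proofs of Corollaries 1 and 2

For Corollary 1, the indices $(1,n-1,n)$ give

$$
\Lambda(D)\ge(n-2)\log\frac1{n\delta}-\log n=(1-o(1))\,T(n,\delta).
$$

Also $\rho=o(T)$, and $\log E^*<T$ by Theorem 1. Theorem 2 concludes. ∎

For Corollary 2, let $F$ be the distribution function and $\alpha\le1$ a Hölder exponent. The function

$$
\tau(s,t)=(F(t)-F(s))\log\frac{F(t)-F(s)}{t-s},\qquad\tau(s,s)=0,
$$

is uniformly continuous on $\{0\le s\le t\le1\}$ and is at most $C(t-s)^{\alpha/2}$. In particular, $\Gamma_K(P)=o(K)$.

Two observations lie within distance $u$ of each other with probability at most $Cn^2u^\alpha$. By the Borel–Cantelli lemma, $\rho=O(\log n)$ almost surely. Also $L\to1$, and the Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_i|F(v_i)-i/n|=O(n^{-1/3})$ almost surely.

Each summand of (3), divided by $n$, is therefore $\tau(v_{i_{k-1}},v_{i_k})+o(1)$, uniformly in the indices. Hence, uniformly in $K$,

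$$
\Gamma_K(D_n)/n\le\Gamma_K(P)+o(1)K. \tag{12}
$$

The sample becomes dense in $[0,1]$, so $\Gamma_K(D_n)/n\to\Gamma_K(P)$ for each fixed $K$. These two facts give $\Lambda(D_n)/n\to\Lambda(P)$.

They also give $V_{D_n}(ny_n)/n\to\sup_K\{\Gamma_K(P)-(K-1)y\}$ whenever $y_n\to y>0$. Here we use that the limit is finite and convex in $y$, hence continuous. Theorem 2 concludes, since $c_{\rm Enum}(\mathcal M_\emptyset|D)=\log^*1+n\log E$. ∎

## Appendix D. Smooth densities

Constants $C,c>0$ may now depend on $f$. Put $\ell=\log n$. For an interval $I\subset[0,1]$ that contains $h(I)$ observations, let

$$
P(I)=\int_If,\qquad\mu=nP,\qquad\nu=h-\mu,\qquad\psi=h\log(h/\mu)-h+\mu.
$$

We have $\psi\ge(\sqrt h-\sqrt\mu)^2$.

For a partition $\pi$ of $[0,1]$ into intervals of positive length, called *cells*, let $f_\pi$ be the average of $f$ on each cell. Set

$$
B=n\int f\log(f/f_\pi),\qquad Z=\sum_i\log(f/f_\pi)(x_i).
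$$

Since $f$ is bounded above and below, $B\asymp n\|f-f_\pi\|_2^2$.

To a histogram we associate the partition of $[0,1]$ with the same cuts. Its cells are $I_k$, with probabilities $p_k$, and we write $\mu_k=\mu(I_k)$ and $\psi_k=\psi(I_k)$.

### D.1 Uniform control of the sample

**Lemma 1.** *With probability tending to one, all of the following hold.*

*(a) $|\nu(I)|\le C(\sqrt{\mu(I)\ell}+\ell)$ for every interval $I$.*

*(b) Both $x_{\min}$ and $1-x_{\max}$ lie in $[n^{-2},\ell/n]$. Any two observations are at least $n^{-2.1}$ apart. No interval of length $8n^{-1.4}$ contains four observations.*

*(c) $\sum_{I\in\pi}P(I)e^{\psi(I)}\le\ell^9$ for every partition $\pi$.*

*(d) $|Z-B|\le\ell^{-1/4}B+Cn^{1/3}\ell^{1/2}$ for every partition $\pi$.*

*(e) Every histogram with $K\ge2$ and granularity $G\le n^{3/2}$ satisfies*

$$
\binom{G-1}{K-1}\binom{n+K-1}{K-1}\operatorname{Mult}(\mathbf h;\mathbf p)\ge n^{-C}.
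$$

*Proof.* For (a), apply Bernstein's inequality to the intervals whose endpoints are quantiles of order $j/n$, and use monotonicity. In (b), the conditions on the extremes fail with probability $O(n^{-1}+e^{-c\ell})$. By union bounds, the other two fail with probabilities $O(n^{2-2.1})$ and $O(n^{4-4.2})$.

(c) After the probability transform, we may assume that $P$ is uniform. Put $N=\lceil\ell^3\rceil$. For $j\ge0$ with $2^{-j}\ge n^{-3}$, let $\mathcal F_j$ consist of the intervals of positive length at most $2^{1-j}$ with endpoints in $2^{-j}N^{-1}\mathbb Z\cap[0,1]$. Then $|\mathcal F_j|\le2^{j+1}N^2$.

Chernoff's bound gives $\Pr(\psi(I)\ge t)\le2e^{-t}$. With probability tending to one, $\psi\le4\ell$ on all these intervals. Moreover $\mathbb E\,e^{\min(\psi,4\ell)}\le1+8\ell$, and there are $O(\ell)$ levels $j$. Markov's inequality yields

$$
\sum_j2^{-j}\sum_{I\in\mathcal F_j}e^{\psi(I)}=O_P(\ell^8). \tag{13}
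$$

Let $2^{-j-1}<|I|\le2^{-j}$. Round the endpoints of $I$ inwards and outwards to obtain $I^-,I^+\in\mathcal F_j$. We claim that, under (a),

$$
\psi(I)\le\max\{\psi(I^-),\psi(I^+)\}+C. \tag{14}
$$

First suppose that $\mu=\mu(I)\ge\ell^3$. On both $I$ and $I^-$ we have $|\nu|\le C\sqrt{\mu\ell}$, so Taylor's formula gives $\psi=\nu^2/(2\mu)+O(1)$ on each of them. Applying (a) to the two components of $I\setminus I^-$ gives $|\nu(I)-\nu(I^-)|\le C\sqrt{\mu/\ell}$. Thus $\nu(I)^2\le\nu(I^-)^2+C\mu$. Since $\mu(I^-)\le\mu$, (14) follows.

Now suppose that $\mu<\ell^3$, so that $h(I^+)\le C\ell^3$. By convexity in $h$, replacing $h(I)$ by one of $h(I^\pm)$ does not decrease $\psi$. Then replacing $\mu$ by $\mu(I^\pm)=\mu(1+O(1/N))$ changes it by $O(\ell^3/N)=O(1)$. This proves (14).

In a partition, each member of $\mathcal F_j$ serves as $I^+$ or $I^-$ for a bounded number of cells of level $j$. By (13) and (14), the cells of length at least $n^{-3}$ contribute $O_P(\ell^8)$, uniformly in $\pi$. Shorter cells have $h\le1$ by (b). Each contributes $|I|e^\mu$ if it is empty and $e^{\mu-1}/n$ otherwise, for a total of $O(1)$.

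(d) Put $\chi=\log(f/f_\pi)$, so that $Z-B=\int\chi\,d\nu$ and $\|\chi\|_2^2\le CB/n$. On each cell, $f_\pi$ equals the value of $f$ at some point of that cell. The total variation of $\chi$ is therefore at most twice that of $\log f$.

Divide $[0,1]$ into $m=\lceil n^{1/3}\rceil$ equal windows $U_j$. As $\mathbb E\sum_j\nu(U_j)^2\le n$, this sum is at most $n\ell^{1/4}$ with probability tending to one. Choose $y_j\in U_j$ with $\chi(y_j)^2\le m\int_{U_j}\chi^2$. By the Cauchy–Schwarz inequality,

$$
\Big|\sum_j\chi(y_j)\nu(U_j)\Big|\le C\sqrt{Bn^{1/3}\ell^{1/4}}\le\ell^{-1/4}B+Cn^{1/3}\ell^{1/2}.
$$

By integration by parts, the remainder $\sum_j\int_{U_j}(\chi-\chi(y_j))\,d\nu$ is bounded by the total variation of $\chi$ times $\sup_{|I|\le1/m}|\nu(I)|$. By (a), this is at most $Cn^{1/3}\ell^{1/2}$.

(e) Condition on extremes that satisfy the first part of (b). All grids are then fixed. The other $n-2$ observations have a joint density at most $P([x_{\min},x_{\max}])^{-n}\le n^C$ with respect to $P^{\otimes(n-2)}$. Let $\mathbf h'$ be their counts. Then

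$$
\operatorname{Mult}(\mathbf h;\mathbf p)=\operatorname{Mult}(\mathbf h';\mathbf p)\frac{n(n-1)p_1p_K}{h_1h_K}\ge cn^{-4}\operatorname{Mult}(\mathbf h';\mathbf p).
$$

Summing over the possible $\mathbf h'$ bounds the conditional mean of $1/\operatorname{Mult}(\mathbf h;\mathbf p)$ by $n^C\binom{n+K-1}{K-1}$. There are $\binom{G-1}{K-1}$ choices of cuts and at most $n^3$ pairs $(G,K)$. Markov's inequality and a union bound give (e), with a larger $C$. ∎

### D.2 Approximation by step functions

**Lemma 2.** *Let $0<\eta<J$.*

*(a) There is an integer $m$ such that, if $K_1$ cells of a partition have total length at least $1-1/m$, then $24B(K_1+m)^2\ge n(J-\eta)^3$.*

*(b) As $K\to\infty$, there are partitions into $K$ cells, each of length of exact order $1/K$, with $24BK^2\le n(J+\eta+o(1))^3$. This remains true if each cut is moved by $o(1/K)$.*

*Proof.* Let $\varphi=(f'^2/f)^{1/3}$. Let $b(I)\ge0$ be the contribution of a cell $I$ to $B/n$. Taylor's formula at the midpoint $x$ of $I$ gives $24b(I)=|I|^3(\varphi(x)^3+o(1))$, uniformly as $|I|\to0$. Hence

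$$
(24b(I))^{1/3}=\int_I\varphi+o(|I|). \tag{15}
$$

For (a), split the $K_1$ cells at the multiples of $1/m$. This produces at most $K_1+m$ pieces and, by the log-sum inequality, does not increase $\sum b(I)$. For large $m$, (15) gives $\sum(24b(I))^{1/3}\ge J-\eta$ over these pieces. Hölder's inequality concludes.

For (b), choose cells on which $\varphi+\eta$ has equal integrals, and apply (15). ∎

### D.3 Expansion of the criterion

From now on, fix any sequence of samples that satisfy Lemma 1, and any sequence of divisors $G$ of $E$. The remaining arguments are deterministic, which gives the stated uniformity. Put

$$
\lambda=\log G,\qquad w=(\lambda/n)^{1/3},\qquad R=nw^2=\lambda/w,\qquad\Delta=c_{\rm G\text{-}Enum}(\mathcal M|D)-c_0 .
$$

For $G\ge n^{1/4}$, we have $w\to0$ and $\lambda+n^{1/3}\ell^{1/2}=o(R)$. Let $\hat f_\pi$ be the density equal to $h_k/(n|I_k|)$ on $I_k$.

**Lemma 3.** *Every histogram of granularity $G$ satisfies $H^2(f_{\mathcal M},\hat f_\pi)=O(n^{-2/3})$ and*

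$$
\Delta=\log\binom{G+K-1}{K-1}+\log\binom{n+K-1}{K-1}+\log\operatorname{Mult}(\mathbf h;\mathbf p)+Z+O(n^{1/3}+\lambda). \tag{16}
$$

*Moreover,*

$$
\Delta\ge(1-o(1))B+\sum_ka_k-O(n^{1/3}\ell^{1/2}+\lambda), \tag{17}
$$

*where $a_k=\log(G/K)+\min(\log\mu_k,\frac12\log\mu_k)-C\log\ell$. These terms satisfy*

$$
a_k\ge\log\frac{\min(\sqrt{Gn},\,n)}K-O(\log\ell). \tag{18}
$$

*Proof.* Bins have width between $1/(2G)$ and $2/G$. Inner cells satisfy $|I_k|=\epsilon E_k$.

For the first cell, let $u\ge1/(4G)$ be the distance from $x_{\min}$ to the first cut. Then $\epsilon E_1=u+\epsilon/2$ and $|I_1|=u+x_{\min}$. With $\beta=\epsilon+\ell/n=O(n^{-2/3})$, Lemma 1 gives

$$
\big|\log(\epsilon E_1/|I_1|)\big|\le\log(1+\beta/u),\qquad h_1\le C(nu+\ell).
$$

If $h_1\ge2$, then $u\ge n^{-2.1}$ and $h_1\log(1+\beta/u)\le C(n\beta+\ell^2)$. If $h_1=1$, this product is at most $\lambda+C$. Replacing the first interval by $I_1$ changes the density by at most $2(h_1/n)\min(1,\beta/u)=O(\beta)$ in $L^1$, which also bounds the squared Hellinger distance.

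The last cell is treated in the same way. For $K=1$, both errors follow from $\epsilon E=1+O(\beta)$. Equation (16) now results from the identity

$$
\sum_kh_k\log|I_k|=\sum_kh_k\log p_k+Z-\sum_i\log f(x_i).
$$

Stirling's formula gives

$$
\log\operatorname{Mult}(\mathbf h;\mathbf p)=-\sum_k\Big(\psi_k+\tfrac12\log(h_k+1)\Big)+O(K+\ell). \tag{19}
$$

The two binomial terms in (16) sum to at least $(K-1)\log(Gn/K^2)$. Jensen's inequality and Lemma 1(c) give

$$
\sum_k(\psi_k+\log\mu_k)\le K\log(n\ell^9/K).
$$

Finally, $h_k+1\le C\ell\max(\mu_k,1)$ by Lemma 1(a). These bounds and Lemma 1(d) give (17). Inequality (18) follows from $\mu_k\ge cn/G$. ∎

### D.4 Matching bounds

**Lemma 4.** *If $G\ge n^{1/3}$, then $\min_{\mathcal M}\Delta\le(\frac32\kappa+o(1))R$.*

*Proof.* Take $K=\lceil\kappa/w\rceil$ in Lemma 2(b). Round the cuts to the grid, whose mesh is $o(w)$. By Lemma 1(a), all counts are of order $n/K$. Since $\psi_k\ge0$, equations (16) and (19) and Lemma 1(d) give

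$$
\Delta\le K\Big(\log\frac GK+\frac12\log\frac nK+O(1)\Big)+(1+o(1))B+o(R).
$$

The bracket equals $\lambda+\frac12\log\lambda+O(1)$. Hence $\limsup\Delta/R\le\kappa+(J+\eta)^3/(24\kappa^2)$. Let $\eta\to0$ and use $J^3=12\kappa^3$. ∎

**Lemma 5.** *Let $\mathcal M$ be optimal at a granularity $G\ge n^{1/4}$, with $\limsup\Delta/R<\infty$. Then $K\asymp1/w$ and $\liminf\Delta/R\ge\frac32\kappa$. If $\Delta/R\to\frac32\kappa$, then $Kw\to\kappa$ and $H^2(f,f_{\mathcal M})\sim\kappa w^2/8$.*

*Proof.* **Step 1: $K=O(1/w)$.** First let $G\le n^{3/2}$. We have

$$
\binom{G+K-1}{K-1}\Big/\binom{G-1}{K-1}\ge(1+K/G)^{K-1}.
$$

So (16) and Lemma 1(d, e) give $\Delta\ge K(K-1)/(2G)-o(R)$. Thus $K^2=O(GR)$, and $K\le n^{0.92}$ for large $n$. Since $G\ge K$, (18) gives $a_k\ge\frac12\log(n/K)-O(\log\ell)\ge c\lambda$. By (17), $K=O(R/\lambda)$.

Now let $G>n^{3/2}$. As $K<2n$, (18) gives $a_k\ge-O(\log\ell)$ for every $k$. By Proposition 1(i), any eight consecutive cells contain at least four observations. By Lemma 1(b), one of them is longer than $n^{-1.4}$. That cell satisfies

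$$
a_k\ge\lambda-1.4\,\ell-O(\log\ell)\ge\lambda/15-O(\log\ell).
$$

Hence $\sum_ka_k\ge\lfloor K/8\rfloor\lambda/15-O(K\log\ell)$, and (17) again gives $K=O(R/\lambda)$.

**Step 2: the cost of a cell.** Call a cell *long* if its length is at least $w/\ell$, and *short* otherwise. Let $K_1$ and $K_2$ be the numbers of long and short cells. By Step 1, the short cells have total length $O(1/\ell)$, and each long cell satisfies

$$
a_k\ge\lambda+\tfrac12\log(nw^3)-O(\log\ell)\ge(1-o(1))\lambda .
$$

We claim that every cell satisfies $a_k\ge\lambda/5$. For $G\le n^3$, this follows from (18) and $K=O(n^{1/3})$.

For $G>n^3$, no bin contains two observations, so Proposition 1(ii) applies. The two endpoints of each interval are then endpoints of different occupied bins. Every cell therefore has length at least $n^{-2.1}/2$, and

$$
a_k\ge\lambda-\ell/3-1.1\,\ell-O(\log\ell)\ge\lambda/2 .
$$

This proves the claim. Now (17) gives

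$$
\Delta/R\ge(1-o(1))(B/R+K_1w)+K_2w/5-o(1). \tag{20}
$$

**Step 3: optimisation.** By (20), the triple $(B/R,K_1w,K_2w)$ is bounded. Let $(x,y,z)$ be one of its limit points. Lemma 2(a) and $w\to0$ give $xy^2\ge J^3/24=\kappa^3/2$. In particular $y>0$, so $K\asymp1/w$. By the arithmetic–geometric mean inequality,

$$
x+y\ge3(xy^2/4)^{1/3}\ge\tfrac32\kappa,
$$

with equality throughout only when $x=\kappa/2$ and $y=\kappa$. This proves the lower bound. If $\Delta/R\to\frac32\kappa$, it also gives

$$
B/R\to\kappa/2,\qquad K_1w\to\kappa,\qquad K_2w\to0 .
$$

**Step 4: the Hellinger loss.** On each cell, $f-f_\pi$ is Lipschitz and has a zero. Hence $\|f-f_\pi\|_\infty^3\le C\|f-f_\pi\|_2^2\to0$. Expanding both divergences to second order gives

$$
H^2(f,f_\pi)\sim\frac18\int\frac{(f-f_\pi)^2}f\sim\frac B{4n}\sim\frac{\kappa w^2}8 .
$$

Next, $2nH^2(f_\pi,\hat f_\pi)=\sum_k(\sqrt{h_k}-\sqrt{\mu_k})^2$. By Lemma 1(a), the short cells contribute $O(K_2\ell)=o(R)$. By Jensen's inequality and Lemma 1(c), the long cells contribute at most

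$$
\sum_{\rm long}\psi_k\le K_1\log\frac{C\ell^{10}}{K_1w}=O\Big(\frac{\log\ell}w\Big)=o(R).
$$

Thus $H(f_\pi,\hat f_\pi)=o(w)$. Lemma 3 gives $H(\hat f_\pi,f_{\mathcal M})=o(w)$, and the triangle inequality concludes. ∎

### D.5 Proofs of Theorems 3 and 4 and of Corollary 3

Theorem 3 follows from Lemmas 4 and 5. For Enum, take $G=E$ and note that $\log^*E=o(R)$. ∎

For Theorem 4, put $R_0=n^{1/3}(\ell/3)^{2/3}$. The power of two in $[n^{1/3},2n^{1/3}[$ divides $E$. By Lemma 4, the joint minimiser therefore has $\Delta\le(\frac32\kappa+o(1))R_0$.

Suppose that its granularity satisfies $G<n^{1/4}$. Then all $a_k$ are nonnegative by (18), and Lemma 2(a) gives $B\ge c\sqrt n$ because $K\le G$. By (17), $\Delta\ge c\sqrt n$, which is impossible for large $n$.

So $G\ge n^{1/4}$, and Lemma 5 applies. Its lower bound gives $R\le(1+o(1))R_0$, that is, $\lambda\le(\frac13+o(1))\ell$. It also gives $G\ge K\ge c/w=n^{1/3-o(1)}$. Hence $\lambda\sim\ell/3$ and $\Delta/R\to\frac32\kappa$. The last part of Lemma 5 completes the proof. ∎

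In Corollary 3, sufficiency follows from Theorem 3. Conversely, suppose that $\log E\ge yn$ along a subsequence, for some $y>0$. We have $\Gamma_K(P)\le\log\max f$. By (11) and (12), an optimal histogram almost surely satisfies

$$
(K_0-1)(y-o(1))\le\log\max f+o(1)K_0 .
$$

Thus $K\le2K_0+1$ stays bounded along the subsequence. The continuous non-constant function $\sqrt f$ is at positive $L^2[0,1]$ distance from the step functions with a bounded number of steps, so consistency fails. ∎
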